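\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\whbeta}{\widehat\beta}
\newcommand{\convdistr}{\stackrel{d}{\longrightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Short Proofs for the Unbiased Estimator of a Reciprocal Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reciprocal mean $\beta=1/\ee Z$ of a non-negative random variable can be estimated without bias by a product with a geometric number of factors $1-wZ_i$. Moka, Kroese and Juneja showed that the variance and the expected time variance product of this estimator increase with $w$ and that, for bounded $Z$, its rescaled error has a Laplace limit as $w\searrow0$. We give short proofs of both theorems, each obtained by expanding a square. The first expansion makes the time variance product an increasing cubic in a new parameter. The second shows that the excess of this product over its limit is exactly the mean square distance between the rescaled error and a geometric sum. The Laplace limit follows at once, and boundedness of $Z$ is not needed.
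\end{abstract}

\section{Introduction}
\label{sec:intro}
Unbiased estimators of $\beta=1/\ee Z$, built from samples of a random variable $Z\geq0$, are used in regenerative simulation and in Bayesian inference with unknown normalizing constants; see, e.g., \cite{JT15} and \cite{MKJ19}. We consider the estimator of \cite{BCG15}, which applies the randomization idea of \cite{RG15} to a geometric series.

Throughout, $Z$ is non-negative and non-degenerate, with $\ee Z^2<\infty$. Put $\bar w:=2\,\ee Z/\ee Z^2$. For $w\in(0,\bar w)$, the number
\[
p_w:=1-\sqrt{\ee(1-wZ)^2}
\]
lies in $(0,1)$. Take iid copies $Z_1,Z_2,\dots$ of $Z$ and an independent random variable $N$ on $\{0,1,\dots\}$ with $q_n:=\pp(N=n)>0$ for every $n$. The estimator is
\begin{equation}
\label{eqn:est}
\whbeta(w):=\frac{w}{q_N}\prod_{i=1}^N(1-wZ_i).
\end{equation}
It is integrable because $\ee|1-wZ|\leq1-p_w<1$, and conditioning on $N$ gives $\ee\whbeta(w)=w\sum_{n\geq0}(1-w\,\ee Z)^n=\beta$.

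The main results of \cite{MKJ19}, their Theorems~1 and~2, describe how the efficiency of \eqref{eqn:est} depends on $w$ and find its limit distribution as $w\searrow0$. This paper contributes the following.
\begin{itemize}
\item We prove their Theorem~1 by changing the parameter from $w$ to $w/p_w$. Monotonicity, convexity and the limits can then be read off explicit formulas.
\item We deduce their Theorem~2 from Theorem~1 by computing one covariance. The argument needs only $\ee Z^2<\infty$, which is already required to define $p_w$.
\item The same covariance gives a lower bound on the time variance product for every distribution of $N$, and hence the near-optimality of the geometric distribution.
\end{itemize}

{\em Background:} The only earlier proofs we know are those of \cite{MKJ19}. For Theorem~1, they differentiate the variance twice and the time variance product once, determine the signs of these derivatives, and find the limits from a Taylor expansion. For Theorem~2, they couple the variables $N$ along a sequence $w_k\searrow0$ through a decomposition of the exponential distribution, and appeal to supermartingale convergence. They then bound $\log\whbeta(w_k)$ from above and below, using the boundedness of $Z$, apply limit theorems with a random index, and undo the logarithm. The proofs below dispense with the derivatives, the coupling and the logarithm. In later work, \cite{CCS24} bound the variance of related estimators that sum a truncated Taylor series; they do not analyze single-term estimators such as \eqref{eqn:est}.

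Our proof of Theorem~2 combines three classical ideas. Finding a limit distribution by comparing the variance of a statistic with that of a linear projection is the method of \cite{Hoe48} and \cite{Haj68}. The covariance that we compute is the counterpart of the one behind the sequential Cram\'er--Rao inequality of \cite{Wol47}. Finally, centered geometric sums are well known to have Laplace limits; see \cite{KKP01} and \cite{Toda11}. We prove what we need of each, using no limit theorems other than L\'evy's continuity theorem and Slutsky's lemma.

\medskip
{\em Organization of the paper:} Section~\ref{sec:prop} states the two theorems and the identity that links them. Section~\ref{sec:conc} concludes, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Properties of the Estimator}
\label{sec:prop}
Conditioning on $N$ gives $\ee\whbeta(w)^2=w^2\sum_{n\geq0}(1-p_w)^{2n}/q_n$. As \cite{BCG15} observed, the Cauchy--Schwarz inequality shows that this is smallest for
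\begin{equation}
\label{eqn:geo}
q_n=p_w(1-p_w)^n,\qquad n\geq0.
\end{equation}
For this choice, summing the series gives
\begin{equation}
\label{eqn:moments}
\ee N=\frac{1-p_w}{p_w}\qquad\text{and}\qquad \var\,\whbeta(w)=\frac{w^2}{p_w^2}-\beta^2.
\end{equation}
The estimator uses $N$ samples, so its efficiency in the sense of \cite{GW92} is measured by the {\em expected time variance product} $\ee N\,\var\,\whbeta(w)$. We write
\[
\sigma^2:=\frac{\var\,Z}{(\ee Z)^4}.
\]
The first result is Theorem~1 of \cite{MKJ19}.

\begin{theorem}
\label{thm:mono}
Let $N$ have the distribution \eqref{eqn:geo}, and let $w$ range over $(0,\bar w)$.
\begin{itemize}
\item[(i)] The function $p_w$ is strictly concave and tends to $0$ at both endpoints. It is largest at $w=\ee Z/\ee Z^2$, where it equals $1-\sqrt{1-(\ee Z)^2/\ee Z^2}$.
\item[(ii)] The function $\var\,\whbeta(w)$ is strictly increasing and convex. It tends to $0$ as $w\searrow0$ and to $\infty$ as $w\nearrow\bar w$.
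\item[(iii)] The function $\ee N\,\var\,\whbeta(w)$ is strictly increasing. It tends to $\sigma^2$ as $w\searrow0$ and to $\infty$ as $w\nearrow\bar w$.
\end{itemize}
\end{theorem}

Although the limit $\sigma^2$ in (iii) concerns only a second moment, it determines the limit distribution of the estimator. The reason is the following identity.

\begin{lemma}
\label{lem:proj}
Let $w\in(0,\bar w)$, and let $\{q_n\}$ be any positive distribution for which $\ee N$ and $\var\,\whbeta(w)$ are finite. Put $S:=\sum_{i=1}^N(\ee Z-Z_i)$. Then
\begin{equation}
\label{eqn:proj}
\ee\left[\left(\sqrt{\ee N}\,\big(\whbeta(w)-\beta\big)-\frac{\beta^2S}{\sqrt{\ee N}}\right)^{2}\right]=\ee N\,\var\,\whbeta(w)-\sigma^2.
\end{equation}
\end{lemma}

Under \eqref{eqn:geo}, the right-hand side vanishes as $w\searrow0$, so only the geometric sum $S$ remains to be studied. This yields Theorem~2 of \cite{MKJ19}, without their assumption that $Z$ is bounded.

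\begin{theorem}
\label{thm:clt}
Let $N$ have the distribution \eqref{eqn:geo}. Let $\mathcal E$ be exponential with mean $1$, and let $\mathcal N$ be standard normal and independent of $\mathcal E$. As $w\searrow0$,
\[
(i)\quad\whbeta(w)\convdistr\beta,\qquad\qquad
(ii)\quad\frac{\whbeta(w)-\beta}{\sqrt{w\,\ee Z}}\convdistr\sigma\sqrt{\mathcal E}\,\mathcal N.
\]
\end{theorem}

The variable $\sqrt{\mathcal E}\,\mathcal N$ has the Laplace distribution with variance $1$, so its absolute value exceeds $t\geq0$ with probability $e^{-\sqrt2\,t}$. The confidence interval of \cite{MKJ19}, with endpoints
\[
\whbeta(w)\pm\sigma\log(1/\alpha)\sqrt{w\,\ee Z/2},
\]
therefore has asymptotic coverage $1-\alpha$ for unbounded $Z$ as well.

\begin{remark}[Comparison with the ratio estimator]
If $\bar Z_n$ is the mean of $n$ samples, the linear term of $1/\bar Z_n-\beta$ is $\beta^2n^{-1}\sum_{i=1}^n(\ee Z-Z_i)$. By \eqref{eqn:proj}, the linear term of $\whbeta(w)-\beta$ is $\beta^2S/\ee N$. The summands are the same, but the second sum has $N$ terms and is divided by $\ee N$. The fluctuation of $N/\ee N$ accounts for the factor $\sqrt{\mathcal E}$ in Theorem~\ref{thm:clt}.
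\end{remark}

\begin{remark}[Other distributions for $N$]
Let $C(w)$ be the time variance product under \eqref{eqn:geo}, and let $C^*(w)$ be its infimum over all positive distributions $\{q_n\}$. Section~\ref{sec:proof_opt} shows that
\begin{equation}
\label{eqn:opt}
\sigma^2\leq C^*(w)\leq C(w)=\sigma^2+O(w)\qquad\text{as }w\searrow0.
\end{equation}
In particular, $C^*(w)=C(w)(1+O(w))$. This is equation~(5) of \cite{MKJ19}, obtained here without using the form of the minimizing distribution.
\end{remark}

\section{Conclusion}
\label{sec:conc}
The efficiency and the limit distribution of $\whbeta(w)$ follow from two exact second-moment identities, \eqref{eqn:proj} above and \eqref{eqn:key} below. Neither involves a moment of $Z$ beyond the second, which is why boundedness can be dropped. We have not revisited the separate question, treated in Section~3 of \cite{MKJ19}, of estimating $p_w$ from a pilot sample.

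\appendix
\section{Appendix}
\label{sec:proofs}
We abbreviate $z_1:=\ee Z$, $z_2:=\ee Z^2$, $v:=z_2-z_1^2>0$, $p:=p_w$ and $\mu:=\ee N$. Thus $\beta=1/z_1$ and $\sigma^2=\beta^4v$.

\subsection{Proof of Theorem~\ref{thm:mono}}
\label{sec:proof_mono}
Completing the square gives
\[
1-p_w=\sqrt{z_2(w-z_1/z_2)^2+v/z_2}.
\]
As $v>0$, the graph of the right-hand side is the upper branch of a hyperbola. It is strictly convex, equals $1$ at $w=0$ and $w=\bar w$, and has minimum $\sqrt{1-z_1^2/z_2}$ at $w=z_1/z_2$. This proves (i).

Now put $y:=w/p$, so that $\var\,\whbeta(w)=y^2-\beta^2$ by \eqref{eqn:moments}. Square the identity
\[
1-wZ=(1-p)+p\,(1-yZ)
\]
and take expectations. The left-hand side gives $(1-p)^2$, which cancels, leaving $0=2p(1-p)(1-z_1y)+p^2\,\ee(1-yZ)^2$. After division by $p^2$, this reads
\begin{equation}
\label{eqn:key}
2\mu\,(z_1y-1)=(z_1y-1)^2+vy^2.
\end{equation}
The right-hand side is positive, so $y>\beta$.

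Add $2(z_1y-1)$ to both sides of \eqref{eqn:key}. Since $\mu+1=y/w$, we obtain $2(y/w)(z_1y-1)=z_2y^2-1$. Solving for $w$ and taking partial fractions, with $s:=\sqrt{z_2}>z_1$,
\begin{equation}
\label{eqn:inverse}
w=\frac{2y(z_1y-1)}{z_2y^2-1}
=\bar w-\frac1{z_2}\left(\frac{s-z_1}{sy-1}+\frac{s+z_1}{sy+1}\right).
\end{equation}
Regard this as a function of $y\in[\beta,\infty)$, where $sy>1$. By the first expression, it vanishes at $y=\beta$. By the second, it is strictly increasing and concave, and tends to $\bar w$ as $y\to\infty$. Its inverse $w\mapsto y$ is therefore strictly increasing and convex, and maps $(0,\bar w)$ onto $(\beta,\infty)$. Since $y^2-\beta^2$ is strictly increasing and convex in $y>0$, part (ii) follows.

Finally, multiplying \eqref{eqn:key} by $\beta^2(z_1y+1)/2$ gives
\begin{equation}
\label{eqn:cubic}
\mu\,\var\,\whbeta(w)=\frac{\beta^2}{2}\,(z_1y+1)\left[(z_1y-1)^2+vy^2\right].
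\end{equation}
For $y\geq\beta$, both factors that depend on $y$ are positive, strictly increasing and unbounded. At $y=\beta$, the right-hand side equals $\beta^4v=\sigma^2$. This proves (iii).\qed

\subsection{Proof of Lemma~\ref{lem:proj}}
Conditioning on $N$ gives $\ee S^2=\mu v$ and $\ee S=0$. In particular, $\whbeta(w)S$ is integrable, by the Cauchy--Schwarz inequality. Since $\ee[(z_1-Z)(1-wZ)]=wv$, independence gives
\[
\ee\Big[(z_1-Z_j)\prod_{i=1}^n(1-wZ_i)\Big]=wv\,(1-wz_1)^{n-1},\qquad 1\leq j\leq n.
\]
Sum over $j$ and condition on $N$. The weights $q_n$ cancel and, as $|1-wz_1|<1$,
\[
\ee\big[(\whbeta(w)-\beta)S\big]=\ee\big[\whbeta(w)S\big]=w^2v\sum_{n\geq1}n(1-wz_1)^{n-1}=\beta^2v.
\]
Expanding the square on the left of \eqref{eqn:proj} now gives $\mu\,\var\,\whbeta(w)-2\beta^4v+\beta^4v$, which is the right-hand side.\qed

\subsection{Proof of Theorem~\ref{thm:clt}}
Part (i) holds because $\whbeta(w)$ has mean $\beta$ and its variance tends to $0$.

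For (ii), let $\varphi$ be the characteristic function of $\beta^2(z_1-Z)$. This variable has mean $0$ and variance $\sigma^2$, so $1-\varphi(t)=\sigma^2t^2/2+o(t^2)$ as $t\to0$. As $w\searrow0$, we have $p\to0$ and $\mu\to\infty$. Hence, for every real $u$,
\[
\ee\,e^{\mathrm iu\beta^2S/\sqrt\mu}
=\sum_{n\geq0}p(1-p)^n\varphi(u/\sqrt\mu)^n
=\frac1{1+\mu\,\big(1-\varphi(u/\sqrt\mu)\big)}
\longrightarrow\frac1{1+\sigma^2u^2/2}.
\]
The limit equals $\ee\,e^{-\sigma^2u^2\mathcal E/2}$, the characteristic function of $\sigma\sqrt{\mathcal E}\,\mathcal N$. By L\'evy's continuity theorem, $\beta^2S/\sqrt\mu\convdistr\sigma\sqrt{\mathcal E}\,\mathcal N$.

By Lemma~\ref{lem:proj} and Theorem~\ref{thm:mono}(iii), the difference between $\sqrt\mu\,(\whbeta(w)-\beta)$ and $\beta^2S/\sqrt\mu$ tends to $0$ in mean square. Also, $\mu wz_1=(1-p)z_1y\to1$, because $y\to\beta$ by Section~\ref{sec:proof_mono}. Slutsky's lemma gives (ii).\qed

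\subsection{Proof of \eqref{eqn:opt}}
\label{sec:proof_opt}
For any positive $\{q_n\}$, both $\ee N$ and $\var\,\whbeta(w)$ are positive. If their product is finite, Lemma~\ref{lem:proj} applies and shows that it is at least $\sigma^2$. Hence $\sigma^2\leq C^*(w)\leq C(w)$. Under \eqref{eqn:geo}, equation \eqref{eqn:key} gives $y-\beta=O(1/\mu)=O(w)$. By \eqref{eqn:cubic}, $C(w)$ is a polynomial in $y$ with value $\sigma^2$ at $y=\beta$, so $C(w)=\sigma^2+O(w)$.\qed

\end{document}
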